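# A Derivative-Free Convergence Proof for Combining Multiple Classifiers and Clusterers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class probabilities predicted by a classifier ensemble can be refined using similarities supplied by a cluster ensemble. The OAC³ algorithm of Acharya, Hruschka, Ghosh and Acharyya does this by alternately minimizing a sum of Bregman divergences, and their main theorem says that it converges to the global optimum. This paper gives a short proof of that theorem. The Jensen gap of the objective in the first block of variables does not depend on the second block. Evaluating this one number in two ways gives a telescoping inequality, and the theorem follows. The proof takes no derivatives, uses no formula for either update, and constructs no auxiliary divergence. It also gives an explicit $O(1/t)$ error bound.

## 1. INTRODUCTION

In many applications, classifiers trained on one dataset must label another, and a clustering of the new data can correct some of their mistakes. Acharya et al. [2012] pose this task as an optimization problem in which each label distribution stays close both to the classifiers' prediction and to the distributions of similar instances. Their algorithm, **OAC³**, keeps a left and a right copy of each distribution and optimizes the two families in turn.

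Their main theorem (Appendix A of their paper) states that the objective values converge to the infimum. Their proof goes on to show that the iterates converge to the unique minimizer. It rests on six lemmas, a quoted characterization of Bregman divergences, and a corollary that represents the objective as a divergence in a larger space.

This paper proves both conclusions from first principles. Convergence of the values takes one identity, two one-line estimates and a telescoping sum, and uses only two of the six original hypotheses. Convergence of the iterates then follows by compactness.

Section 2 reviews earlier proofs, and Section 3 recalls the algorithm. Section 4 lists the hypotheses and outlines the argument, Section 5 records the resulting rate, and Section 6 concludes. The complete proof is in Appendix A.

**Notation.** Vectors are set in bold and sets in calligraphic type. We write $\mathbf x$ and $\mathbf y$ for the left and right copies, which Acharya et al. call $\mathbf y^{(l)}$ and $\mathbf y^{(r)}$. The relative interior of a convex set $\mathcal S$ is $\operatorname{ri}(\mathcal S)$. We use the standard fact that a segment from a point of $\operatorname{ri}(\mathcal S)$ to a point of the closure of $\mathcal S$ lies in $\operatorname{ri}(\mathcal S)$, except possibly for its last endpoint [Rockafellar 1970, Theorem 6.1].

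## 2. RELATED WORK

General results on two-block descent show that cluster points are stationary when the objective is continuously differentiable [Grippo and Sciandrone 2000]. This does not suffice here, since a minimizer may lie on the boundary, where the divergence need not be differentiable.

The information-geometric approach is due to Csiszár and Tusnády [1984]. They deduce convergence from a *five-point property*, which they obtain by combining a three-point and a four-point property. The method was extended to jointly convex Bregman divergences [Eggermont and LaRiccia 1998; Wang and Schuurmans 2003; see also Bauschke et al. 2006; Byrne 2013]. Subramanya and Bilmes [2011] and Acharya et al. [2012] apply it to semi-supervised learning. For a general divergence, this proof uses a first-order optimality condition in each block, the gradient inequality for the divergence, and two Bregman identities. Differentiating the divergence in its second argument involves second derivatives of its generating function.

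Another approach eliminates one block. Byrne and Lee [2015] rewrite alternating minimization as a proximal method for the marginal function. To use this for OAC³, one would solve the right update, identify the induced distance as a Bregman distance, check that the marginal is convex, and apply the proximal inequality of Chen and Teboulle [1993]. Léger and Aubin-Frankowski [2023] derive the five-point property from convexity of the marginal along suitable curves, for $C^4$ costs of nonnegative cross-curvature. They also show that the property gives an $O(1/t)$ rate.

The work closest in technique comes from the theory of gradient flows. Ambrosio et al. [2008, Chapter 4] compare a minimizer with nearby points on a curve and divide by the curve parameter. Léger et al. [2024] formulate nonnegative cross-curvature without derivatives, with Bregman divergences among their examples. Aubin-Frankowski et al. [2025] use convexity along curves to obtain inequalities for splitting schemes with general costs.

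We borrow that comparison along a curve, and also the identity between Bregman information and Jensen gaps [Banerjee et al. 2005]. The inequality we reach is the five-point property, and the telescoping step is that of Csiszár and Tusnády. The contribution is the direct derivation in Lemma A.2. Its two estimates can be read as finite-difference forms of the three- and four-point properties. Comparing them before taking any limit removes the gradients, the auxiliary distance and the marginal function from the proof.

## 3. DESCRIPTION OF OAC³

**Definition 3.1** [Bregman 1967]. Let $\mathcal S\subseteq\mathbb R^k$ be nonempty and convex, and let $\phi:\mathcal S\to\mathbb R$ be strictly convex and differentiable on $\operatorname{ri}(\mathcal S)$. For $\mathbf p\in\mathcal S$ and $\mathbf q\in\operatorname{ri}(\mathcal S)$, put
$$d_\phi(\mathbf p,\mathbf q)=\phi(\mathbf p)-\phi(\mathbf q)-\langle\mathbf p-\mathbf q,\nabla\phi(\mathbf q)\rangle\ \ge 0 .$$

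Acharya et al. take the second argument in $\operatorname{ri}(\mathcal S)$ in their definition and in $\mathcal S$ in their theorem. To cover both readings, let it range over a set $\mathcal T$ equal to either one. If $\mathcal T=\mathcal S$, then $d_\phi$ denotes any extension with values in $[0,\infty]$ that has the properties assumed in Section 4.

The inputs are predictions $\boldsymbol\pi_1,\dots,\boldsymbol\pi_n\in\mathcal S$, similarities $s_{ij}\ge0$, and parameters $\alpha,\lambda\ge0$. Put $w_{ij}=\alpha s_{ij}$ for $i\ne j$ and $w_{ii}=\alpha s_{ii}+\lambda$. The objective on $\mathcal D=\mathcal S^n\times\mathcal T^n$ is
$$J(\mathbf x,\mathbf y)=\sum_{j=1}^n d_\phi(\boldsymbol\pi_j,\mathbf y_j)+\sum_{i,j=1}^n w_{ij}\,d_\phi(\mathbf x_i,\mathbf y_j),\tag{1}$$
with terms of weight zero omitted.

> **ALGORITHM 1: OAC³.** Given $\mathbf y^0\in\mathcal T^n$, for $t=1,2,\dots$ choose
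> $$\mathbf x^t\in\operatorname*{argmin}_{\mathbf x\in\mathcal S^n}J(\mathbf x,\mathbf y^{t-1}),\qquad \mathbf y^t\in\operatorname*{argmin}_{\mathbf y\in\mathcal T^n}J(\mathbf x^t,\mathbf y).$$

As in the original theorem, these minimizers are taken to exist. We require $J(\cdot,\mathbf y^0)$ to be finite. This is automatic in the original setting, where $J$ is real-valued, and it holds whenever $\mathbf y^0\in\operatorname{ri}(\mathcal S)^n$. Write $J_t=J(\mathbf x^t,\mathbf y^t)$ for $t\geq1$.

## 4. CONVERGENCE ANALYSIS OF OAC³

Acharya et al. impose the following hypotheses on $d_\phi$, which we read on $\mathcal S\times\mathcal T$:

- **(a)** It is strictly convex in each argument, where finite.
- **(b)** It is jointly convex.
- **(c)** Every set $\{\mathbf q:d_\phi(\mathbf p,\mathbf q)\le r\}$ is bounded.
- **(d)** It is jointly lower semicontinuous.
- **(e)** If $d_\phi(\mathbf p^t,\mathbf q^t)\to0$ and one of the two sequences is bounded, then $\|\mathbf p^t-\mathbf q^t\|\to0$.
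- **(f)** If $\mathbf q^t\to\mathbf p\in\mathcal S$, then $d_\phi(\mathbf p,\mathbf q^t)\to0$. In particular, $d_\phi(\mathbf q,\mathbf q)=0$ on $\mathcal T$.

The main theorem asserts that $J_t\to\inf_{\mathcal D}J$. We prove this from (b) and (d) alone, both of which pass from $d_\phi$ to the sum $J$.

Squared loss, logistic loss, KL divergence and generalized I-divergence have these two properties. The Itakura–Saito and Bose–Einstein divergences, although listed as examples by Acharya et al., violate (b) and so fall outside the theorem. For the first, $\partial_q^2d_\phi(p,q)=(2p-q)/q^3$ changes sign. For the second, $d_\phi(0,q)=\log(1+q)$ is strictly concave.

The idea of the proof is to move the current iterate a fraction $\varepsilon$ of the way towards an arbitrary competitor $(\mathbf u,\mathbf v)$. The Jensen gap of $J$ along the move of the left copies is a number $\Gamma$ that does not depend on the right copies. At the old right copies, optimality of the left update bounds $\Gamma$ from above. At the moved right copies, optimality of the right update and convexity bound it from below. The two bounds show that $J(\mathbf u,\mathbf y^t)$ falls at step $t$ by at least $J_t-J(\mathbf u,\mathbf v)$. Since $J\ge0$, this excess cannot stay above any positive constant. Appendix A gives the details.

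## 5. ANALYSIS OF RATE OF CONVERGENCE FOR OAC³

The proof gives
$$J_t\le J(\mathbf u,\mathbf v)+\frac{J(\mathbf u,\mathbf y^0)}{t}\qquad\text{for all }(\mathbf u,\mathbf v)\in\mathcal D,\ t\ge1.\tag{2}$$

For example, take KL divergence on the simplex, and suppose that all entries of $\mathbf y^0$ are at least $\eta>0$. Every divergence in $J(\mathbf u,\mathbf y^0)$ is then at most $\log(1/\eta)$, so
$$J_t-\inf J\le\frac{\big(n+\lambda n+\alpha\sum_{i,j}s_{ij}\big)\log(1/\eta)}{t}.$$
This holds from the first iteration, for hard as well as soft predictions. The q-linear rate that Acharya et al. state for particular divergences is a separate claim, which we neither use nor reprove.

## 6. CONCLUDING REMARKS

The convergence of OAC³ in value rests on one structural fact about a nonnegative, convex, lower semicontinuous objective: changing the right copies alters it by an affine function of the left copies. Because the argument only compares values along segments, it applies unchanged when each block is confined to a convex subset. It therefore also covers constrained variants whose updates have no closed form.

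## APPENDIX

## A. PROOFS FOR CONVERGENCE OF OAC³

Properties (b) and (d) are assumed throughout.

**Lemma A.1.** *Let $\mathbf x,\mathbf u\in\mathcal S^n$, $0<\varepsilon<1$ and $\mathbf x_\varepsilon=(1-\varepsilon)\mathbf x+\varepsilon\mathbf u$. There is a real number $\Gamma$ such that*
$$(1-\varepsilon)J(\mathbf x,\mathbf y)+\varepsilon J(\mathbf u,\mathbf y)=J(\mathbf x_\varepsilon,\mathbf y)+\Gamma\qquad\text{for every }\mathbf y\in\mathcal T^n.\tag{3}$$

*Proof.* Let $\Phi(\mathbf x)=\sum_{i,j}w_{ij}\phi(\mathbf x_i)$. For $\mathbf y\in\operatorname{ri}(\mathcal S)^n$, the function $J(\cdot,\mathbf y)-\Phi$ is affine by Definition 3.1. Hence (3) holds with $\Gamma=(1-\varepsilon)\Phi(\mathbf x)+\varepsilon\Phi(\mathbf u)-\Phi(\mathbf x_\varepsilon)$.

Approach any other $\mathbf y$ along a segment from $\operatorname{ri}(\mathcal S)^n$. Each $J$-term in (3) tends to its value at $\mathbf y$, because (b) bounds its upper limit and (d) its lower limit. So (3) persists, possibly with both sides infinite. ∎

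The next lemma is the five-point property.

**Lemma A.2.** *For every $t\ge1$ and $(\mathbf u,\mathbf v)\in\mathcal D$,*
$$J(\mathbf x^t,\mathbf y^{t-1})+J(\mathbf u,\mathbf y^t)\le J(\mathbf u,\mathbf v)+J(\mathbf u,\mathbf y^{t-1}).\tag{4}$$

*Proof.* Write $\mathbf x,\mathbf y,\mathbf y'$ for $\mathbf x^t,\mathbf y^t,\mathbf y^{t-1}$, and for $0<\varepsilon<1$ put $(\mathbf x_\varepsilon,\mathbf y_\varepsilon)=(1-\varepsilon)(\mathbf x,\mathbf y)+\varepsilon(\mathbf u,\mathbf v)$. We may assume that the right side of (4) is finite. Then $J(\mathbf x,\mathbf y)\le J(\mathbf x,\mathbf y')\le J(\mathbf u,\mathbf y')<\infty$, so by convexity every term subtracted below is finite.

Apply (3) at $\mathbf y'$ and at $\mathbf y_\varepsilon$:
$$
\begin{aligned}
\Gamma&=(1-\varepsilon)J(\mathbf x,\mathbf y')+\varepsilon J(\mathbf u,\mathbf y')-J(\mathbf x_\varepsilon,\mathbf y')
&&\le\ \varepsilon\,[J(\mathbf u,\mathbf y')-J(\mathbf x,\mathbf y')],\\
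\Gamma&=(1-\varepsilon)J(\mathbf x,\mathbf y_\varepsilon)+\varepsilon J(\mathbf u,\mathbf y_\varepsilon)-J(\mathbf x_\varepsilon,\mathbf y_\varepsilon)
&&\ge\ \varepsilon\,[J(\mathbf u,\mathbf y_\varepsilon)-J(\mathbf u,\mathbf v)].
\end{aligned}
$$
The first line uses optimality of the left update, $J(\mathbf x_\varepsilon,\mathbf y')\ge J(\mathbf x,\mathbf y')$. The second uses optimality of the right update, $J(\mathbf x,\mathbf y_\varepsilon)\ge J(\mathbf x,\mathbf y)$, and convexity, $J(\mathbf x_\varepsilon,\mathbf y_\varepsilon)\le(1-\varepsilon)J(\mathbf x,\mathbf y)+\varepsilon J(\mathbf u,\mathbf v)$.

Comparing the two lines gives
$$J(\mathbf x,\mathbf y')+J(\mathbf u,\mathbf y_\varepsilon)\le J(\mathbf u,\mathbf v)+J(\mathbf u,\mathbf y').$$
Let $\varepsilon\downarrow0$ and use (d). ∎

Part (i) below is the main theorem as Acharya et al. state it, with a rate added. Part (ii) is the further conclusion drawn in their proof.

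**Theorem A.3.**

*(i) Under (b) and (d), the bound (2) holds, and $\lim_{t\to\infty}J(\mathbf x^t,\mathbf y^t)=\inf_{\mathcal D}J$.*

*(ii) Assume (a)–(f), and that every $\mathbf x_i$ occurs in (1), as it does when $\lambda>0$. Then the iterates $(\mathbf x^t,\mathbf y^t)$ are bounded. If their cluster points lie in $\mathcal D$, in particular if $\mathcal D$ is closed, then $J$ has a unique minimizer and the iterates converge to it.*

*Proof.* (i) The updates give $J_{t+1}\le J(\mathbf x^{t+1},\mathbf y^t)\le J_t\le J(\mathbf x^t,\mathbf y^{t-1})$. Fix $(\mathbf u,\mathbf v)$ with $J(\mathbf u,\mathbf v)<\infty$. By (4) and induction, every $J(\mathbf u,\mathbf y^t)$ is finite. Summing (4) over the first $t$ steps therefore yields
$$tJ_t+J(\mathbf u,\mathbf y^t)\le tJ(\mathbf u,\mathbf v)+J(\mathbf u,\mathbf y^0).$$
Since $J\ge0$, this proves (2). Let $t\to\infty$, and then take the infimum over $(\mathbf u,\mathbf v)$.

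(ii) *Boundedness.* Each $\mathbf y_j^t$ is bounded by (c), because $d_\phi(\boldsymbol\pi_j,\mathbf y_j^t)\le J_1$. Given $i$, choose $j$ with $w_{ij}>0$, and suppose that $r_t=\|\mathbf x_i^t-\mathbf y_j^t\|\to\infty$ along a subsequence. The point $\mathbf p^t=\mathbf y_j^t+(\mathbf x_i^t-\mathbf y_j^t)/r_t$ is at distance $1$ from $\mathbf y_j^t$. Yet for $r_t\ge1$, convexity gives
$$d_\phi(\mathbf p^t,\mathbf y_j^t)\le\frac{d_\phi(\mathbf x_i^t,\mathbf y_j^t)}{r_t}\le\frac{J_1}{w_{ij}r_t}\to0,$$
contradicting (e). Thus $\mathbf x_i^t$ is bounded too.

*Uniqueness.* On a segment joining two minimizers, $J$ is constant, so each of its convex summands is affine. Strict convexity of $d_\phi(\boldsymbol\pi_j,\cdot)$ forces the right copies to agree. Strict convexity of $d_\phi(\cdot,\mathbf y_j)$ then forces the left copies to agree.

*Convergence.* By (i) and (d), every cluster point in $\mathcal D$ is a minimizer. The bounded sequence of iterates thus has exactly one cluster point, and converges to it. ∎

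**Remark A.4 (domains that are not closed).** The original proof also places the cluster points in $\mathcal D$, since it evaluates $J$ at them, and it assumes in addition that a minimizer $\mathbf z^*$ exists. If $\mathcal S$ is closed or relatively open, the latter assumption implies the former. Indeed, let $\bar{\mathbf z}$ be a cluster point of $\mathbf z^t=(\mathbf x^t,\mathbf y^t)$. Then $(\bar{\mathbf z}+\mathbf z^*)/2$ lies in $\mathcal D$ and is a cluster point of the minimizing sequence $(\mathbf z^t+\mathbf z^*)/2$. It is therefore a minimizer, and uniqueness gives $\bar{\mathbf z}=\mathbf z^*$.

**Remark A.5 (hard predictions).** For KL and I-divergence, the strict convexity of $d_\phi(\boldsymbol\pi_j,\cdot)$ required by (a) can fail when $\boldsymbol\pi_j$ has zero entries. If $\mathcal D$ is closed, the iterates in (ii) converge to a minimizer even without (a).

To see this, take a cluster point $(\bar{\mathbf x},\bar{\mathbf y})$, which exists and is a minimizer as above. Put $b_j=1+\sum_iw_{ij}$ and $\mathbf m_j=(\boldsymbol\pi_j+\sum_iw_{ij}\bar{\mathbf x}_i)/b_j$. The argument of Lemma A.1 gives
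$$J(\bar{\mathbf x},\mathbf y)=c+\sum_jb_j\,d_\phi(\mathbf m_j,\mathbf y_j),$$
with $c$ independent of $\mathbf y$. Minimality and (e) force $\bar{\mathbf y}=\mathbf m$. By (4) with $(\mathbf u,\mathbf v)=(\bar{\mathbf x},\bar{\mathbf y})$, the sequence $\sum_jb_j\,d_\phi(\bar{\mathbf y}_j,\mathbf y_j^t)$ is nonincreasing. It tends to zero along a subsequence by (f), so $\mathbf y^t\to\bar{\mathbf y}$ by (e). Every cluster point of $\mathbf x^t$ then minimizes $J(\cdot,\bar{\mathbf y})$. That function has only one minimizer, since strict convexity of $\phi$ makes $\Gamma>0$ in (3) whenever $\mathbf x\ne\mathbf u$.
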